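\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\FOB}{\mathrm{FO}_{\beta}}
\newcommand{\UF}{\mathrm{UF}_1}
\newcommand{\UFE}{\mathrm{UF}_1^{=}}
\newcommand{\NEXP}{\mathrm{NEXPTIME}}
\newcommand{\diff}{\mathit{diff}}

\begin{document}
\title{The acyclic fragment of first-order logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The uniform one-dimensional fragment of Hella and Kuusisto is decidable, also with equality, but it becomes undecidable if either of its two restrictions is dropped. We relax both restrictions at once. Each relation symbol is given a \emph{shape}, an intersection-closed family of sets of argument places. The shape determines how atoms may overlap, which variables a quantifier block may leave free, and how arguments may be permuted. Equality and repeated arguments are confined to the uniform parts of a formula. We prove that a class of shapes yields a logic with a decidable satisfiability problem, or finite satisfiability problem, if and only if all its shapes are $\beta$-acyclic. The largest decidable logic of this kind, the \emph{acyclic fragment}, has the finite model property and contains both the uniform one-dimensional and the fluted fragment with equality. It is Tower-complete, whereas any fixed finite set of laminar shapes can be added to the uniform one-dimensional fragment without leaving $\NEXP$. We also translate the acyclic fragment into two-variable logic with auxiliary symbols, preserving the domain and all unary and binary relations. This gives a decidable common extension of the uniform one-dimensional and the adjacent fragment, both with equality.
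\end{abstract}

\section{Introduction}

Two-variable logic $\FO^2$ is decidable \cite{Mortimer} and $\NEXP$-complete \cite{GKV}, but it says little about relations with more than two arguments. Hella and Kuusisto \cite{HK} addressed this by introducing the \emph{uniform one-dimensional fragment} $\UF$. In this logic a block of like quantifiers may leave only one variable free (\emph{one-dimensionality}), and atoms with several variables may be combined only if they have the same variables (\emph{uniformity}). The main theorem of \cite{HK} states that satisfiability and finite satisfiability are decidable for $\UF$. The same article shows that a two-dimensional version and a non-uniform version of the logic are undecidable.

Kiero\'nski and Kuusisto \cite{KK14} proved that the extension $\UFE$ with equality has the finite model property and is $\NEXP$-complete, and they later added an equivalence relation \cite{KK15}. Fiuk and Kiero\'nski \cite{FK} admitted certain mixed quantifier blocks, and further extensions are covered by Maslov's class $\overline{\mathrm{K}}$ \cite{FKM,Fiuk}. These last logics, like the triguarded fragment \cite{KRS}, do without equality.

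Another line of work keeps equality and restricts the order of arguments. It includes the fluted fragment \cite{PST} and the \emph{adjacent fragment} of Bednarczyk, Kojelis and Pratt-Hartmann \cite{BKP}. Here a quantifier may leave many variables free, but the arguments of an atom cannot be permuted at will, as they can in $\UF$. In description logic, $\mathcal{DLR}^{\pm}$ \cite{AFPS} allows projections of a relation onto several attributes, provided that the attribute sets are nested or disjoint.

In this paper we ask how far uniformity and one-dimensionality can be relaxed while equality and negation are kept. We give every relation symbol a \emph{shape}, a family of sets of argument places called \emph{faces}. An atom may be combined with formulae on its faces, a quantifier block may leave any face free, and arguments may be permuted by any symmetry of the shape. A class $\CC$ of shapes thus defines a logic $\FO(\CC)$. The \emph{flat} shapes, whose proper faces have at most one element, give $\UFE$. Equality and repeated arguments are confined to the flat parts of a formula. For example, if the shape of $T$ has the additional faces $\{1,2\}$, $\{1,3\}$ and $\{1,4\}$, we can write
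\begin{equation}\label{example}
\begin{split}
\forall w\forall x\bigl(M(w,x)\rightarrow\exists y\exists z\,(&M(w,y)\wedge\neg M(w,z)\wedge w\neq y\\
&\wedge T(w,x,y,z)\wedge\neg T(w,y,z,x))\bigr).
\end{split}
\end{equation}
This sentence is not uniform, one-dimensional or adjacent.

Our main result (Theorem~\ref{dichotomy}) is that \emph{$\FO(\CC)$ is decidable if and only if every shape in $\CC$ is $\beta$-acyclic} in the sense of Fagin \cite{Fagin}. This holds for both satisfiability and finite satisfiability. Hence there is a largest decidable logic of this kind, the \emph{acyclic fragment} $\FOB$. It has the finite model property and is strictly more expressive than $\UFE$. It is Tower-complete, but adding a fixed finite set of laminar shapes to $\UFE$ leaves the complexity at $\NEXP$ (Theorem~\ref{complexity}).

The proof gives more than decidability. For every sentence of $\FOB$ we compute an $\FO^2$-sentence with auxiliary symbols that admits the same domains and the same unary and binary relations (Theorem~\ref{twovariable}). As a consequence, $\FOB$ stays decidable when we add the atoms of the adjacent fragment, or counting quantifiers on formulae with two variables, or any built-in binary relations with which $\FO^2$ is decidable. We do not claim that these logics contain Maslov's class or the triguarded fragment.

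Several ingredients come from earlier work. Relations are encoded by predicates of lower arity in \cite{HK}, and the number of variables is reduced step by step in \cite{PST,BKP}. Our rare orbits play the role of the kings of \cite{GKV,KK14}, and Hall's theorem is used to distribute witnesses in \cite{FK}. A connection between $\beta$-acyclicity and negation is known in query evaluation \cite{BraultBaron}. Our main new tool is Lemma~\ref{product}, which simplifies a relation while respecting its symmetries and leaving the domain unchanged.

\section{Preliminaries}

Vocabularies are relational and may contain nullary symbols. If $Y$ is a finite set of variables, then $\exists Y$ and $\forall Y$ denote the corresponding quantifier blocks, and $A^Y$ is the set of assignments $Y\rightarrow A$. The restriction of an assignment $a$ to $Z$ is written $a|Z$. Two sentences are \emph{$\tau$-equivalent} if exactly the same $\tau$-structures can be expanded to models of them. Such sentences have models over the same domains.

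A \emph{uniform conjunct} is a sentence $\forall Y\,\theta$ or $\forall x\exists Y\,\theta$, where $\theta$ is a Boolean combination of equalities, atoms with at most one variable, and atoms whose set of variables is one fixed set $V$. Vacuous quantifiers are allowed, so sentences $\exists Y\,\theta$ are covered as well. Conjunctions of uniform conjuncts constitute the generalized Scott normal form of $\UFE$.

\begin{theorem}[\cite{KK14}]\label{kk}
$\UFE$ has the finite model property, and its satisfiability problem is $\NEXP$-complete. There is a polynomial $p$ such that every satisfiable conjunction $\varphi$ of uniform conjuncts with $s$ relation symbols has a model of size at most $p(|\varphi|)\,2^s$.
\end{theorem}

The size bound is the one obtained in the proof of Theorem~3.4 in the arXiv version of \cite{KK14}, with $2^s$ bounding the number of $1$-types. Nullary symbols are harmless, as they can be replaced by truth values.

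A \emph{cycle} in a family of sets consists of distinct points $v_1,\dots,v_m$, where $m\geq 3$, and members $E_1,\dots,E_m$ of the family such that
\[
E_i\cap\{v_1,\dots,v_m\}=\{v_i,v_{i+1}\}
\]
for all $i$, where $v_{m+1}=v_1$. A family without cycles is \emph{$\beta$-acyclic}, or simply \emph{acyclic}.

\begin{theorem}[\cite{Fagin,BFMY}]\label{jointree}
Every non-empty finite acyclic family of finite sets has a \emph{join tree}. This is a tree whose nodes are the members of the family, and in which the members containing any given point form a subtree.
\end{theorem}

If a group $K$ acts on the domain and the codomain of a map $f$, then $f$ is \emph{equivariant} if $f(gx)=gf(x)$ for all $g\in K$ and all $x$.

\section{The acyclic fragment}

A \emph{shape} on a finite set $X$ is a family $H$ of subsets of $X$, called \emph{faces}, that contains $\emptyset$, $X$ and all singletons and is closed under intersection. Its \emph{width} is $|X|$. Faces other than $X$ are \emph{proper}. For $F\in H$, the \emph{restriction} $H|F:=\{E\in H\mid E\subseteq F\}$ is a shape on $F$. An isomorphism of shapes is a bijection that maps faces to faces in both directions.

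A shape is \emph{flat} if its proper faces have at most one element. It is \emph{laminar} if any two faces are nested or disjoint. It is a \emph{path} if its faces are the intervals of a linear order on $X$. Laminar shapes are acyclic, since consecutive sets in a cycle meet without being nested. Paths are acyclic as well: if $v_i$ were the least point of a cycle, then one of $E_{i-1}$ and $E_i$ would contain both $v_{i-1}$ and $v_{i+1}$.

From now on every $k$-ary relation symbol $R$ has a shape $H_R$ on $\{1,\dots,k\}$, and there are infinitely many symbols of each shape. Symbols in uniform conjuncts are required to be flat. By a \emph{class of shapes} we mean a class that contains the flat shapes, is closed under isomorphisms and restrictions, and has a decidable membership problem.

Let $\CC$ be a class of shapes. We define the \emph{$H$-formulae} simultaneously for all shapes $H\in\CC$ on finite sets $X$ of variables.
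\begin{enumerate}
\item An atom $R(y_1,\dots,y_k)$ is an $H$-formula if $i\mapsto y_i$ is an isomorphism from $H_R$ onto $H$. If $H$ is flat, then the equalities between variables of $X$ are $H$-formulae, and so are all atoms that have a flat symbol and the set of variables $X$.
\item The $H$-formulae include $\top$ and $\bot$ and are closed under $\neg$ and $\wedge$.
\item If $F\in H$, then every $H|F$-formula is an $H$-formula.
\item If $F\in H$ and $\varphi$ is an $H$-formula, then $\exists(X\setminus F)\,\varphi$ is an $H|F$-formula.
\item Let $V,Z\subseteq Y$ be finite sets of variables with $|Z|\leq 1$. Let $\varphi$ be a Boolean combination of equalities between variables of $Y$, formulae of the flat shape on $V$, and formulae of the shapes on single variables of $Y$. Then $\exists(Y\setminus Z)\,\varphi$ is a formula of the shape on $Z$.
\end{enumerate}
These formulae make up $\FO(\CC)$. Its sentences are the formulae of the shape on $\emptyset$. We assume that an input formula comes with a derivation, in which each shape is given by the list of its faces. The \emph{acyclic fragment} $\FOB$ is obtained by letting $\CC$ consist of all acyclic shapes.

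Rule (iii) relaxes uniformity, and rule (iv) relaxes one-dimensionality. Rule (v) is the quantification rule of \cite{KK14}, so the flat shapes alone give the sentences of $\UFE$. If every symbol has the path shape given by the natural order of its argument places, then rules (i)--(iv) generate all fluted formulae with equality. Sentence (\ref{example}) also belongs to $\FOB$. Notice that a symbol has the same shape in all its occurrences.

\subsection{Intuitions behind the decidability proof}

Consider a ternary symbol $R$ with the path shape. For a fixed element $c$, the truth values of $R(a,c,b)$ form a matrix with rows $a$ and columns $b$. Roughly speaking, a formula can only ask which kinds of entries occur in each row and in each column. We replace the matrix by one that gives the same answers and has a bounded number of different rows and columns. Then $R(a,c,b)$ is determined by a colour of $(a,c)$, a colour of $(c,b)$, and a table attached to $c$. Thus $R$ can be defined from relations of smaller arity.

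There are three obstacles. First, an arbitrary acyclic shape has to be presented as such a matrix, possibly with more dimensions, in a way that all its symmetries respect. Second, atoms such as $R(x,y,z)$ and $R(z,y,x)$ tie different entries together. Third, equality may bound the size of the domain, so we cannot resolve conflicts by adding elements. Lemma~\ref{wings} deals with the first obstacle and Lemma~\ref{product} with the other two.

\subsection{Normal form}

Let $H$ be a shape on a set $X$ of variables. An atom $R(y_1,\dots,y_k)$ is a \emph{simple $H$-atom} if $i\mapsto y_i$ is an isomorphism from $H_R$ onto a restriction of $H$. An \emph{$H$-axiom} is a sentence
\[
\forall F\,\exists(X\setminus F)\,\theta,
\]
where $F\in H$ and the \emph{matrix} $\theta$ is a Boolean combination of simple $H$-atoms. The axiom is \emph{mixed} if $\emptyset\neq F\neq X$. Axioms contain no equalities. Axioms for flat shapes are uniform conjuncts.

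\begin{lemma}\label{normalform}
Every $\tau$-sentence of $\FO(\CC)$ can be converted in polynomial time into a $\tau$-equivalent conjunction of uniform conjuncts and axioms for shapes in $\CC$.
\end{lemma}
\begin{proof}
For each step of the derivation, producing an $H$-formula $\chi$ on the variables $X$, take a simple $H$-atom $P_\chi$ with a fresh symbol and the set of variables $X$. Write down the definition $\forall X(P_\chi\leftrightarrow\chi')$, where $\chi'$ is $\chi$ with the premises of the step replaced by their atoms. Finally, assert the nullary atom of the whole sentence.

A definition arising from rules (i)--(iii) is a universal axiom or a uniform conjunct. A definition arising from rule (iv) or (v) has the form $\forall Z(P_\chi\leftrightarrow\exists(Y\setminus Z)\,\theta)$. It is equivalent to the conjunction of $\forall Y(\theta\rightarrow P_\chi)$ and $\forall Z\exists(Y\setminus Z)(P_\chi\rightarrow\theta)$. These are axioms in case (iv) and uniform conjuncts in case (v).
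\end{proof}

\subsection{Cores and wings}

\begin{lemma}\label{wings}
Let $H$ be an acyclic shape on $X$, where $|X|\geq 2$. One can partition $X$ into a possibly empty set $C$ and non-empty sets $B_1,\dots,B_k$, where $k\geq 2$, such that the following conditions hold for $W_i:=C\cup B_i$ and $H_i:=\{E\in H\mid E\subseteq W_i\}\cup\{C,W_i\}$.
\begin{enumerate}
\item Every proper face of $H$ is contained in some $W_i$.
\item $H_i$ is an acyclic shape on $W_i$, and $H_i|E=H|E$ for all $E\in H$ with $E\subseteq W_i$.
\item Every automorphism of $H$ maps $C$ onto itself and maps each $H_i$ isomorphically onto some $H_j$.
\item If $H$ is laminar, then $C=\emptyset$ and each $H_i$ is a restriction of $H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal{M}$ be the family of maximal proper faces. It covers $X$, so it has at least two members. Call $M\in\mathcal{M}$ an \emph{ear} if some other member $M'$ contains all points that $M$ shares with other members. The leaves of a join tree of $\mathcal{M}$ are ears, so there are at least two ears by Theorem~\ref{jointree}.

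Let $M_1,\dots,M_k$ be all the ears. Let $B_i$ be the set of points of $M_i$ that lie in no other member of $\mathcal{M}$, and let $C$ be the rest of $X$. We have $B_i=M_i\setminus M_i'\neq\emptyset$, and $M_i\cap C=M_i\cap M_i'$ is a face. A proper face that meets $B_i$ is contained in $M_i\subseteq W_i$, and every other proper face is contained in $C$. This proves (i). Automorphisms permute the ears, which gives (iii). In a laminar shape the members of $\mathcal{M}$ are disjoint and hence are all ears, which gives (iv).

To prove (ii), let $E\in H$ and $E\subseteq W_i$. The set $E\cap C$ equals $E$ or $E\cap(M_i\cap C)$, so it belongs to $H$. It follows that $H_i$ is closed under intersection and that $H_i|E=H|E$. Suppose that $H_i$ has a cycle. The cycle cannot use $W_i$, so it uses $C$, say as $E_1$. Then $v_3,\dots,v_m\in B_i$. The faces $E_2$ and $E_m$ belong to $H$ and meet $B_i$, so they are contained in $M_i$. Hence $v_1,v_2\in M_i\cap C$. Replacing $C$ by $M_i\cap C$ produces a cycle in $H$, a contradiction.
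\end{proof}

We call $C$ the \emph{core} and $W_1,\dots,W_k$ the \emph{wings} of $H$. The shape $H_i|C$ does not depend on $i$, and we denote it by $H_0$.

\subsection{Labelled products}

Let $P$ be a possibly infinite set, partitioned into non-empty \emph{parts} $P_1,\dots,P_k$. A \emph{transversal} is a subset of $P$ with exactly one point in each part. Let $Q$ be the set of transversals. Let $K$ be a finite group that acts on a finite set $J$ and acts on $P$ so that parts are mapped onto parts. A \emph{labelling} is an equivariant map $t$ from $Q$ to the power set of $J$. The \emph{profile} of a point $p$ under $t$ is
\[
t[p]:=\bigcup\{\,t(q)\mid p\in q\in Q\,\}.
\]
Put $M:=k\,2^{|K|+|J|}$, $L:=k+k|J|+2^{|J|}$ and $N(k,|K|,|J|):=|K|\,M L^2$.

\begin{lemma}\label{product}
For every labelling $t$ there are a labelling $t'$ and a colouring of $P$ with at most $N(k,|K|,|J|)$ colours such that
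\begin{enumerate}
\item $t'$ and $t$ have the same range,
\item $t'[p]=t[p]$ for all $p\in P$,
\item $t'(q)$ is determined by the colours of the points of $q$.
\end{enumerate}
\end{lemma}
\begin{proof}
We construct a suitable labelling on a small subset $P_0$ and then map $P$ onto $P_0$.

\emph{Similar orbits.}
The \emph{kind} of a point consists of its part, its stabilizer in $K$ and its profile under $t$. There are at most $M$ kinds. If $p$ and $p'$ have the same kind, then $gp\mapsto gp'$ is a well-defined equivariant bijection $Kp\rightarrow Kp'$ that preserves kinds. In this case we call the two orbits \emph{similar}. Similarity is an equivalence relation with at most $M$ classes.

Let $\Pi$ be the group of equivariant permutations of $P$ that preserve kinds. Every permutation of the orbits that respects similarity is induced by some $\pi\in\Pi$ that is the identity on each fixed orbit. If $q\in Q$ and $\pi\in\Pi$, then $\pi q$ is a transversal with the same stabilizer as $q$, and
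\begin{equation}\label{safe}
t(q)\subseteq t[p]\quad\text{for all }p\in\pi q.
\end{equation}
An orbit of $P$ is \emph{rare} if its similarity class has fewer than $L$ members, and \emph{common} otherwise. A transversal is \emph{light} if it meets at most one common orbit, and \emph{heavy} otherwise. Both $K$ and $\Pi$ preserve this distinction.

\emph{The set $P_0$.}
Choose a set $Q_1$ of at most $2^{|J|}$ transversals on which $t$ takes all its values. Choose a representative from every orbit of $P$. A \emph{demand} is a pair $(p,j)$, where $p$ is a representative and $j\in t[p]$. For every demand fix a \emph{witness}, that is, a transversal $w$ with $p\in w$ and $j\in t(w)$. Let $P_0$ be the union of
\begin{itemize}
\item all rare orbits, and $L$ orbits from each class of common orbits,
\item all orbits met by witnesses of demands $(p,j)$ with $Kp$ rare,
\item all orbits met by members of $Q_1$.
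\end{itemize}
There are at most $ML+MLk|J|+k2^{|J|}\leq ML^2$ such orbits, so $|P_0|\leq N(k,|K|,|J|)$. Let $Q_0$ be the set of transversals contained in $P_0$.

\emph{Placing the witnesses.}
Consider a demand $(p,j)$ with $p\in P_0$, and let $w$ be its witness. If $w$ is light, then $w\in Q_0$. This holds by construction if $Kp$ is rare, and otherwise all other orbits met by $w$ are rare.

Suppose that $w$ is heavy. Then $w$ meets a common orbit $O\neq Kp$. A \emph{copy} of $w$ is a transversal $\pi w\in Q_0$, where $\pi\in\Pi$ and $\pi p=p$. To obtain copies, first map the orbits met by $w$, except $O$, injectively to similar orbits in $P_0$, fixing $Kp$ and the rare orbits. This is possible since $L\geq k$. There remain more than $L-k$ orbits in $P_0$ to which $O$ can be sent. Each choice extends to a permutation of the orbits that respects similarity, and so gives a copy. Different choices give copies that meet different sets of orbits of $P$, and these copies lie in different $K$-orbits of $Q_0$.

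Call a $K$-orbit of $Q_0$ \emph{available} to $(p,j)$ if it contains a copy of $w$ and no member of $Q_1$. At least $L-k-2^{|J|}=k|J|$ orbits are available to the demand. Conversely, an orbit of $Q_0$ is available to at most $k|J|$ demands, since its members all meet the same orbits of $P$, of which there are at most $k$. By Hall's marriage theorem we can assign pairwise different available orbits to those demands of points in $P_0$ whose witnesses are heavy.

If an orbit is assigned to a demand with witness $w$, choose a copy $\pi w$ in it and put $t_0(g\pi w):=t(gw)$ for all $g\in K$. This is well defined because $w$ and $\pi w$ have the same stabilizer. On the rest of $Q_0$ put $t_0:=t$. The map $t_0$ is equivariant. It agrees with $t$ on $Q_1$, so it has the same range as $t$. By (\ref{safe}), we have $t_0[p]\subseteq t[p]$ for all $p\in P_0$, where $t_0[p]$ is computed in $Q_0$. Every demand of a point in $P_0$ is met either by its light witness, whose label is unchanged, or by a copy of its heavy witness. By equivariance, $t_0[p]=t[p]$ for all $p\in P_0$.

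\emph{Returning to $P$.}
Let $r:P\rightarrow P_0$ be the identity on $P_0$, and let it map every other orbit onto a similar orbit in $P_0$, equivariantly and preserving kinds. Colour $p$ by $r(p)$ and define $t'(q):=t_0(r(q))$. Then $t'$ is a labelling that satisfies (i) and (iii). The map $r$ sends the transversals through $p$ onto the members of $Q_0$ through $r(p)$. Hence $t'[p]=t_0[r(p)]=t[r(p)]=t[p]$.
\end{proof}

\section{$\FOB$ is decidable}

Fix an acyclic shape $H$ on a set $X$ of at least two variables, and a conjunction $\Phi$ of $H$-axioms. The symbols of arity $|X|$ in $\Phi$ are the \emph{top symbols}. Let $\tau$ be the set of all other symbols of $\Phi$. We shall construct a $\tau$-equivalent conjunction $\Phi^*$ of axioms of smaller width.

\subsection{Translating $\Phi$ into axioms of smaller width}

Let $G$ be the automorphism group of $H$, and use the notation of Lemma~\ref{wings}. For $g\in G$ and a quantifier-free formula $\alpha$, let $g\alpha$ be the result of replacing each variable $x$ by $g(x)$. For an assignment $a$ to a subset of $X$, put $ga:=a\circ g^{-1}$. Thus $ga$ satisfies $g\alpha$ iff $a$ satisfies $\alpha$.

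For each top symbol $R$ fix an atom $\alpha_R$ of $\Phi$ with that symbol. Every simple $H$-atom with the symbol $R$ equals $g\alpha_R$ for exactly one $g\in G$. Let $J$ consist of all formulae $g\alpha$, where $g\in G$ and $\alpha$ is an atom of $\Phi$, the negation of such an atom, or the matrix of a mixed axiom of $\Phi$. Let $\ell$ be the least integer with $2^\ell\geq N(k,|G|,|J|)$. We identify colours with words in $\{0,1\}^\ell$.

Fix enumerations of $C$ and of the wings, so that these sets can serve as argument lists. For each $i$, take $\ell$ fresh \emph{colour symbols} of shape $H_i$. For a colour $u$, let $\mathit{Col}_{i,u}(W_i)$ be the conjunction of literals stating that the truth values of these symbols on $W_i$ spell $u$. For each top symbol $R$ and each tuple $\bar u=(u_1,\dots,u_k)$ of colours, take a fresh \emph{table symbol} $T_{R,\bar u}$ of shape $H_0$. Define
\[
\delta_R:=\bigvee_{\bar u}\Bigl(T_{R,\bar u}(C)\wedge\bigwedge_{i=1}^k\mathit{Col}_{i,u_i}(W_i)\Bigr).
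\]
Replacing every atom $g\alpha_R$ by $g\delta_R$ turns each matrix $\theta$ into a formula $\theta'$, and turns $\Phi$ into a sentence $\Phi'$. By Lemma~\ref{wings}, every atom of $\Phi'$ is a simple $H_i$-atom for some $i\in\{1,\dots,k\}$.

It remains to separate the wings. Call an atom of $\Phi'$ \emph{ordinary} if its symbol is not a table symbol. An \emph{$i$-type} is a conjunction that contains, for each ordinary atom with variables in $W_i$, either the atom or its negation. Let $\bar\eta=(\eta_1,\dots,\eta_k)$ range over the tuples in which each $\eta_i$ is an $i$-type. Obtain $\theta'[\bar\eta]$ from $\theta'$ by replacing each ordinary atom by its truth value in the first $\eta_i$ that mentions it. The only atoms left are table atoms on $C$.

For every $i$-type $\eta$, take a fresh symbol $U_{i,\eta}$ of shape $H_0$ and the two axioms
\begin{equation}\label{udef}
\forall W_i\bigl(\eta\rightarrow U_{i,\eta}(C)\bigr),\qquad
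\forall C\,\exists B_i\bigl(U_{i,\eta}(C)\rightarrow\eta\bigr).
\end{equation}
For every axiom $\forall X\,\theta$ of $\Phi$, take
\begin{equation}\label{univ}
\forall C\bigwedge_{\bar\eta}\Bigl(\bigwedge_{j}U_{j,\eta_j}(C)\rightarrow\theta'[\bar\eta]\Bigr).
\end{equation}
For every axiom $\forall F\exists(X\setminus F)\,\theta$ of $\Phi$ with $F\neq X$, choose a wing $W_i\supseteq F$ and take
\begin{equation}\label{exist}
\forall F\,\exists(W_i\setminus F)\bigvee_{\bar\eta}\Bigl(\eta_i\wedge\bigwedge_{j\neq i}U_{j,\eta_j}(C)\wedge\theta'[\bar\eta]\Bigr).
\end{equation}
The sentence $\Phi^*$ is the conjunction of (\ref{udef})--(\ref{exist}). Its conjuncts are axioms for the shapes $H_0,\dots,H_k$.

\begin{lemma}\label{separate}
A structure that satisfies the axioms \emph{(\ref{udef})} satisfies $\Phi^*$ iff it satisfies $\Phi'$.
\end{lemma}
\begin{proof}
The axioms (\ref{udef}) state that $U_{i,\eta}(C)$ is equivalent to $\exists B_i\,\eta$. The sets $B_i$ are disjoint. Therefore an assignment to $C$ extends to an assignment to $X$ with the types $\bar\eta$ iff it satisfies all atoms $U_{j,\eta_j}(C)$. Likewise, an assignment to $W_i$ has such an extension iff it satisfies $\eta_i$ and the atoms $U_{j,\eta_j}(C)$ with $j\neq i$. Under any such extension, $\theta'$ and $\theta'[\bar\eta]$ have the same truth value. So (\ref{univ}) and (\ref{exist}) are equivalent to the corresponding conjuncts of $\Phi'$.
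\end{proof}

\subsection{From a model of $\Phi$ to a model of $\Phi^*$}

Assume that $\A\models\Phi$. For $a\in A^X$, let $t(a)$ be the set of formulae in $J$ that $a$ satisfies in $\A$. The map $t$ is $G$-equivariant.

Choose one assignment $c$ from each $G$-orbit of $A^C$. Let $K$ be the stabilizer of $c$, and let $P_i$ be the set of extensions of $c$ to $W_i$. By Lemma~\ref{wings}, the group $K$ acts on $P_1\cup\dots\cup P_k$ and permutes the parts. The transversals correspond to the extensions of $c$ to $X$, and $t$ is a labelling of them. Apply Lemma~\ref{product} to obtain $t'$ and a colouring.

Extend $t'$ to $A^X$ by $t'(ga):=g\,t'(a)$ for $g\in G$. This is well defined because $t'$ is $K$-equivariant. For each other assignment $c'$ in the orbit of $c$, choose one $g$ with $gc=c'$, and give $gp$ the colour of $p$. We have obtained a $G$-equivariant map $t'$ on $A^X$ with the following properties.
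\begin{enumerate}
\item[(a)] $t'$ and $t$ have the same range.
\item[(b)] $t'[p]=t[p]$ for every assignment $p$ to a wing.
\item[(c)] $t'(a)$ is determined by $a|C$ and the colours of $a|W_1,\dots,a|W_k$.
\end{enumerate}
Let $\B$ have the same $\tau$-reduct as $\A$, and interpret each top symbol $R$ so that $\B,a\models\alpha_R$ iff $\alpha_R\in t'(a)$.

\begin{lemma}\label{truth}
For all $a\in A^X$ and $\alpha\in J$, we have $\B,a\models\alpha$ iff $\alpha\in t'(a)$. Moreover, $\B\models\Phi$.
\end{lemma}
\begin{proof}
For the atoms $g\alpha_R$, the first claim follows from the equivariance of $t'$. Any other atom $\alpha\in J$ has its variables in some wing $W_i$ and has the same meaning in $\A$ and $\B$. Of the formulae $\alpha$ and $\neg\alpha$, the profile $t[a|W_i]$ contains only the one that $a$ satisfies. The set $t'(a)$ contains one of the two by (a), and it is a subset of this profile by (b). So the claim holds for all atoms.

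Consequently, if $t'(a)=t(b)$, then $a$ in $\B$ and $b$ in $\A$ satisfy the same Boolean combinations of atoms of $J$. Together with (a), this proves the first claim and shows that $\B$ satisfies the purely universal and the purely existential axioms of $\Phi$.

Consider a mixed axiom $\forall F\exists(X\setminus F)\,\theta$, and let $W_i\supseteq F$. Every assignment to $F$ has an extension $a$ with $\theta\in t(a)$. By (b), there is $a'$ with $a'|W_i=a|W_i$ and $\theta\in t'(a')$. Hence $\B,a'\models\theta$.
\end{proof}

Expand $\B$ by letting the colour symbols encode the colouring. By (c), the table symbols can be interpreted so that $\delta_R$ is equivalent to $\alpha_R$ for every top symbol $R$. By Lemma~\ref{truth}, the expansion satisfies $\Phi'$. Finally interpret the symbols $U_{i,\eta}$ according to (\ref{udef}). By Lemma~\ref{separate}, the result is a model of $\Phi^*$ with the same $\tau$-reduct as $\A$.

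\subsection{From a model of $\Phi^*$ to a model of $\Phi$}

A model of $\Phi^*$ satisfies $\Phi'$ by Lemma~\ref{separate}. The atom $\alpha_R$ lists every variable of $X$ exactly once, so we can interpret $R$ in such a way that $\alpha_R$ is equivalent to $\delta_R$. Then $g\alpha_R$ is equivalent to $g\delta_R$ for every $g\in G$, and $\Phi$ holds. We have proved the following.

\begin{proposition}\label{step}
The sentence $\Phi^*$ is $\tau$-equivalent to $\Phi$. It is a conjunction of axioms for acyclic shapes of width less than $|X|$, and it can be computed from $\Phi$.
\end{proposition}

\begin{theorem}\label{decidable}
For every sentence $\varphi$ of $\FOB$ one can compute a $\sigma$-equivalent conjunction of uniform conjuncts, where $\sigma$ is the set of flat symbols of $\varphi$. Hence $\FOB$ has the finite model property, and its satisfiability and finite satisfiability problems are decidable.
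\end{theorem}
\begin{proof}
Apply Lemma~\ref{normalform}. Among the non-flat shapes of the axioms, choose a shape $H$ of greatest width. Rename variables so that all axioms for shapes isomorphic to $H$ become $H$-axioms, and let $\Phi$ be their conjunction.

The top symbols of $\Phi$ occur in no other conjunct. Indeed, they are not flat, and they can occur in an axiom only if its shape has a restriction isomorphic to $H$. By Proposition~\ref{step}, we may therefore replace $\Phi$ by $\Phi^*$. This removes one shape of the greatest width and introduces only shapes of smaller width. After finitely many steps only uniform conjuncts remain, and Theorem~\ref{kk} applies.
\end{proof}

\subsection{Translation into two-variable logic}

Proposition~\ref{step} applies to flat shapes too, once equality has been removed from the uniform conjuncts. This gives the next lemma, which is proved in the appendix.

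\begin{lemma}\label{equality}
For every conjunction $\varphi$ of uniform conjuncts one can compute a $\sigma$-equivalent $\FO^2$-sentence, where $\sigma$ is the set of symbols of $\varphi$ of arity at most two. All symbols of the new sentence have arity at most two.
\end{lemma}

Symbols of arity at most two are flat, so Theorem~\ref{decidable} and Lemma~\ref{equality} yield the following theorem.

\begin{theorem}\label{twovariable}
For every sentence $\varphi$ of $\FOB$ one can compute a $\sigma$-equivalent sentence of $\FO^2$ with equality, where $\sigma$ is the set of symbols of $\varphi$ of arity at most two.
\end{theorem}

\begin{corollary}\label{transfer}
\begin{enumerate}
\item Satisfiability and finite satisfiability remain decidable if $\FOB$ is extended by counting quantifiers $\exists^{\geq m}y$ applied to formulae of shapes of width at most two.
\item Let $\mathcal{K}$ be a class of structures of a finite vocabulary of arity at most two. If satisfiability in expansions of members of $\mathcal{K}$ is decidable for $\FO^2$ with equality, then it is decidable for $\FOB$.
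\end{enumerate}
\end{corollary}
\begin{proof}
Part (ii) is immediate from Theorem~\ref{twovariable}. In part (i), the proof of Lemma~\ref{normalform} produces additional definitions. They belong to two-variable logic with counting and contain only symbols of arity at most two. Apply Theorem~\ref{twovariable} to the other conjuncts. The result is a sentence of two-variable logic with counting, for which both problems are decidable \cite{PH05}.
\end{proof}

Part (ii) applies, for example, to satisfiability and finite satisfiability with one linear order \cite{Otto} or with two equivalence relations \cite{KMPT}, and to finite satisfiability with one transitive relation \cite{PH18}. The built-in symbols obey the same formation rules as other binary symbols. The last example covers the finite version of a question on $\UFE$ recorded in \cite{Kuusisto}.

In the adjacent fragment, nested quantifiers bind $x_1,x_2,\dots$ in this order, and the indices of neighbouring arguments of an atom differ by at most one. Such atoms may repeat variables. To accommodate them, let $\FOB^+$ extend $\FOB$ by the following rule. Suppose that $H$ is a path on $X$ and that $H_R$ is the path given by the natural order. Then $R(y_1,\dots,y_k)$ is an $H$-formula whenever $\{y_1,\dots,y_k\}=X$ and each set $\{y_i,y_{i+1}\}$ is a face. The logic $\FOB^+$ contains $\UFE$ over flat symbols, and the whole adjacent fragment with equality over path symbols.

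\begin{corollary}\label{adjacent}
$\FOB^+$ has the finite model property and a decidable satisfiability problem.
\end{corollary}
\begin{proof}
The adjacent fragment with equality has both properties, and $\FO^2$ translates effectively into it \cite{BKP}. We reduce to this fragment without changing domains.

The normal form now includes definitions of the new atoms, and these contain only path symbols. Restrictions of paths are paths, so axioms for paths also contain only path symbols. We can therefore run the procedure of Theorem~\ref{decidable} on just those shapes that are neither flat nor paths. Afterwards the uniform conjuncts share only symbols of arity at most two with the other conjuncts. By Lemma~\ref{equality}, they can be replaced by an $\FO^2$-sentence.

After permuting argument places, we may assume that every path symbol has the natural order. The definitions of the new atoms are then adjacent sentences. Consider an axiom $\forall F\exists(X\setminus F)\,\theta$ for the path $x_1,\dots,x_n$. Every atom of $\theta$ lists an interval in increasing or decreasing order, so the axiom is adjacent if $F=\emptyset$. If $F=\{x_i,\dots,x_j\}$, take a fresh symbol $P$ and replace the axiom by
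\begin{gather*}
\forall x_1\dots\forall x_j\,\exists x_{j+1}\dots\exists x_n\bigl(P(x_1,\dots,x_j)\rightarrow\theta\bigr),\\
\forall x_j\dots\forall x_i\,\exists x_{i-1}\dots\exists x_1\,P(x_1,\dots,x_j).
\end{gather*}
The first sentence is adjacent, and the second becomes adjacent when the numbering of its variables is reversed.
\end{proof}

\subsection{Complexity}

\begin{theorem}\label{complexity}
\begin{enumerate}
\item The satisfiability problem of $\FOB$ is Tower-complete.
\item For each fixed $w\geq 3$, it is in $(w-1)$-$\NEXP$ for sentences whose non-flat shapes have width at most $w$.
\item If $\CC$ contains only finitely many non-flat shapes up to isomorphism, and these are laminar, then the satisfiability problem of $\FO(\CC)$ is $\NEXP$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $s$ be the number of symbols of $\Phi$ plus the number of its mixed axioms. If the width of $H$ is bounded, then $|J|$, $\ell$ and the number of ordinary atoms are $O(s)$. Hence $\Phi^*$ has length at most $|\Phi|\,2^{O(s)}$, and it can be computed in time polynomial in this bound. Without a bound on the width, the time is still elementary in $|\Phi|$.

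The procedure of Theorem~\ref{decidable} can treat all shapes of the same width in one round, since their eliminations do not affect one another. Non-flat shapes have width at least three. So in (ii) there are at most $w-2$ rounds of exponential cost, followed by the algorithm of Theorem~\ref{kk}. In general there are linearly many rounds of elementary cost, which gives the upper bound in (i). The lower bound holds already for the fluted fragment \cite{PST}.

In (iii), Lemma~\ref{wings} shows that every core is empty and that all shapes produced belong to $\CC$. So the number of elimination steps is bounded by a constant. The table symbols and the symbols $U_{i,\eta}$ are nullary. After each step, we guess their truth values and substitute them. Only the $k\ell=O(s)$ colour symbols remain as new symbols. None of the axioms (\ref{udef}) and (\ref{univ}) is mixed, and (\ref{exist}) is mixed only if it comes from a mixed axiom. Thus each step multiplies the total number of symbols and mixed axioms by at most a constant.

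We end with a conjunction of uniform conjuncts that has exponential length, polynomially many symbols, and polynomially many variables in each conjunct. By Theorem~\ref{kk}, it has a model of exponential size if it has any model. Such a model can be guessed and checked in exponential time. The lower bound is inherited from $\UFE$.
\end{proof}

\section{Undecidable extensions}

We now show that any cycle causes undecidability, even when only uniformity is relaxed. Call a sentence of $\FO(\CC)$ \emph{one-dimensional} if its derivation uses rule (iv) only with $|F|\leq 1$.

A tiling system consists of a finite set $D$ of tiles and relations $\mathit{Hor},\mathit{Ver}\subseteq D^2$. A tiling is a map $\lambda:\mathbb{N}^2\rightarrow D$ such that $(\lambda(i,j),\lambda(i+1,j))\in\mathit{Hor}$ and $(\lambda(i,j),\lambda(i,j+1))\in\mathit{Ver}$ for all $i,j$. The existence of a tiling is $\Pi^0_1$-complete. The existence of a periodic tiling, that is, a tiling of some torus $\mathbb{Z}_n^2$, is $\Sigma^0_1$-complete \cite{GK,BGG}.

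\begin{proposition}\label{undecidable}
If $\CC$ contains a shape with a cycle, then satisfiability for $\FO(\CC)$ is $\Pi^0_1$-complete and finite satisfiability is $\Sigma^0_1$-complete. This holds already for one-dimensional sentences.
\end{proposition}
\begin{proof}
The upper bounds hold for first-order logic. For the lower bounds, let $H\in\CC$ be a shape on a set $X$ of variables, with a cycle $v_1,\dots,v_m$, $E_1,\dots,E_m$.

State in $\FO^2$ that a unary symbol $O$ holds of exactly one element, and relativize to $O$ all quantifiers over variables of $X$ outside the cycle. A simple $H$-atom with the set of variables $E_i$ then expresses an arbitrary binary relation between $v_i$ and $v_{i+1}$, and we omit its other arguments. We use the following atoms, each with its own symbol of the appropriate shape:
\begin{gather*}
T_d(v_1,v_2),\quad U_d(v_2,v_3),\quad U'_d(v_m,v_1)\qquad(d\in D),\\
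S_i(v_i,v_{i+1}),\quad S'_i(v_i,v_{i+1})\qquad(3\leq i\leq m),\\
R_i(v_i,v_{i+1}),\quad R'_i(v_i,v_{i+1})\qquad(2\leq i\leq m-1).
\end{gather*}
Let $\sigma$, $\sigma'$, $\rho$ and $\rho'$ be the conjunctions of the atoms $S_i$, $S'_i$, $R_i$ and $R'_i$, respectively. The variable $v_2$ does not occur in $\sigma$ or $\sigma'$, and $v_1$ does not occur in $\rho$ or $\rho'$. Writing $\exists^*$ for the existential quantification of all other variables of $X$, we assert
\[
\forall v_1\exists^*\sigma,\qquad\forall v_3\exists^*\sigma',\qquad
\forall v_2\exists^*\rho,\qquad\forall v_m\exists^*\rho'.
\]
We also assert, with all variables universally quantified, that exactly one atom $T_d$ holds and that for every $d\in D$,
\begin{align*}
\sigma\wedge T_d&\rightarrow U_d,&\sigma'\wedge U_d&\rightarrow\bigvee_{(d,e)\in\mathit{Hor}}T_e,\\
\rho\wedge T_d&\rightarrow U'_d,&\rho'\wedge U'_d&\rightarrow\bigvee_{(d,e)\in\mathit{Ver}}T_e.
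\end{align*}
The conjunction $\Gamma$ of these sentences is a one-dimensional sentence of $\FO(\CC)$.

Suppose that $\lambda$ tiles $A^2$, where $A$ is $\mathbb{N}$ or $\mathbb{Z}_n$. Put $O:=\{0\}$. Let each of $T_d(a,b)$, $U_d(b,a)$ and $U'_d(b,a)$ hold iff $\lambda(a,b)=d$. Let $S'_m$ express $v_1=v_m+1$, let $R'_2$ express $v_2=v_3+1$, and let all other $S_i,S'_i,R_i,R'_i$ express equality. Then $\sigma$, $\sigma'$, $\rho$ and $\rho'$ imply $v_1=v_3$, $v_1=v_3+1$, $v_2=v_m$ and $v_2=v_m+1$, respectively, and we obtain a model of $\Gamma$ with the domain $A$.

Conversely, let $\A\models\Gamma$, and let $\lambda(a,b)$ be the unique $d$ with $T_d(a,b)$. Given $a$, choose an assignment that satisfies $\sigma$ with $v_1=a$, and let $c$ be its value at $v_3$. Choose an assignment that satisfies $\sigma'$ with $v_3=c$, and let $f(a)$ be its value at $v_1$. In both assignments we may give $v_2$ any value $b$. The first then yields $U_{\lambda(a,b)}(b,c)$, and the second yields $(\lambda(a,b),\lambda(f(a),b))\in\mathit{Hor}$. In the same way, $\rho$ and $\rho'$ give a function $g$ with $(\lambda(a,b),\lambda(a,g(b)))\in\mathit{Ver}$ for all $a,b$. Hence $(i,j)\mapsto\lambda(f^i(a),g^j(b))$ is a tiling for any $a$ and $b$. If $A$ is finite, we can choose $a$ and $b$ on cycles of $f$ and $g$, and the tiling is periodic.
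\end{proof}

Combining this with Theorem~\ref{decidable}, we obtain our main result.

\begin{theorem}\label{dichotomy}
For every class $\CC$ of shapes, the following are equivalent.
\begin{enumerate}
\item Every shape in $\CC$ is $\beta$-acyclic.
\item The satisfiability problem of $\FO(\CC)$ is decidable.
\item The finite satisfiability problem of $\FO(\CC)$ is decidable.
\item $\FO(\CC)$ has the finite model property.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition (i) implies the others by Theorem~\ref{decidable}. If (i) fails, then (ii) and (iii) fail by Proposition~\ref{undecidable}. So does (iv), since a $\Pi^0_1$-complete set cannot belong to $\Sigma^0_1$.
\end{proof}

The reduction also shows that equality and repeated arguments cannot be allowed for all acyclic shapes. Take $m=3$ and $X=\{v_1,v_2,v_3\}$. Then $\Gamma$ is equivalent to the conjunction of an $\FO^2$-sentence and a sentence $\forall v_1\forall v_2\forall v_3\,\theta$. Replace $v_1$ by a new variable $v_4$ in the atoms of $\theta$ on $\{v_3,v_1\}$. The result $\theta^\circ$ is a formula of the path $v_1,v_2,v_3,v_4$. The universal sentence can now be expressed by the universal closure of $v_1=v_4\rightarrow\theta^\circ$. Alternatively, it can be expressed by the universal closures of $R(v_1,v_2,v_3,v_4)\rightarrow\theta^\circ$ and $R(v_1,v_2,v_3,v_1)$, where $R$ is fresh. So either extension is undecidable.

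\section{Expressivity}

The translations above use auxiliary symbols. Without them, a single laminar shape of width three already takes us beyond $\UFE$.

\begin{proposition}
Let $R$ be a ternary symbol whose only proper face with more than one element is $\{1,2\}$. The $\FOB$-sentence $\forall x\forall y\,(x\neq y\rightarrow\exists z\,R(x,y,z))$ is not equivalent to any sentence of $\UFE$, even when the latter may use $R$ as a flat symbol.
\end{proposition}
\begin{proof}
Let $\A$ have the domain $\mathbb{N}$, and let $R$ hold of the triples of distinct numbers with an even sum. Obtain $\B$ by deleting the triples that contain both $0$ and $1$. The sentence holds in $\A$ and fails in $\B$. Call a three-element set an \emph{edge} if its orderings belong to $R$. In both structures every element lies in some edge and in some non-edge, and it lies outside some edge and some non-edge.

We show by induction that each $\UFE$-formula with at most one free variable has one and the same truth value at all elements of both structures. This is clear for atoms and is preserved by the connectives. Consider a block formed by rule (v). By the induction hypothesis, the truth value of its scope depends only on the equalities between the variables and, if $V$ receives exactly three values, on whether these form an edge. By the observation above, every such configuration can be realized in either structure with any prescribed value of the free variable. Hence $\A$ and $\B$ satisfy the same $\UFE$-sentences.
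\end{proof}

The logic $\FOB^+$ is also strictly more expressive than the adjacent fragment. Over vocabularies of arity at most two, that fragment has the expressive power of $\FO^2$ \cite{BKP}. So it cannot state that there are at least three elements, which $\UFE$ can.

\section{Conclusion}

Among the logics defined by shapes, uniformity and one-dimensionality can be weakened together up to $\beta$-acyclicity, and no further. On the decidable side, all relations of arity greater than two can be eliminated without changing the domain or the unary and binary relations. This lets decidability results for two-variable logic carry over to the acyclic fragment.

Two questions remain open. We have not determined the exact complexity for each finite set of acyclic shapes. Also, repeated arguments are harmless for flat shapes and for adjacent atoms on paths, but not in general. It would be interesting to classify the identifications of arguments that each acyclic shape can tolerate.

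\appendix

\section{Proof of Lemma \ref{equality}}

Let $n\geq 1$ bound the number of variables in a conjunct of $\varphi$. Let $\diff(Y)$ state that the variables of $Y$ have pairwise different values. We transform $\varphi$ in four steps, setting aside the $\FO^2$-sentences that arise. All fresh symbols are flat.

\smallskip
\emph{Step 1: distinct arguments.}
Split each conjunct into cases according to the equalities between its variables, and identify equal variables in each case. This preserves uniformity. For a conjunct $\forall x\exists Y\,\theta$, introduce a fresh unary symbol $P$ for each case, and state that every element satisfies one of these symbols. We obtain conjuncts of the forms
\[
\forall Y\bigl(\diff(Y)\rightarrow\theta\bigr)
\quad\text{and}\quad
\forall x\bigl(P(x)\rightarrow\exists Y(\diff(Y\cup\{x\})\wedge\theta)\bigr),
\]
where $\theta$ is uniform and has no equalities.

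Different variables now denote different elements. Hence atoms of the same symbol with different patterns of repeated arguments refer to disjoint sets of tuples. For each symbol of arity at least three and each pattern, we use a fresh symbol that lists every variable once. For binary $R$, we replace $R(y,y)$ by a fresh unary atom defined in $\FO^2$. After this, no atom in the displayed conjuncts repeats a variable. Below, a \emph{$1$-type} is a complete choice of truth values for the unary and nullary symbols present at this point.

\smallskip
\emph{Step 2: quantified variables outside $V$.}
Let $\nu$ map the $1$-types to $\{0,\dots,n\}$. Add the statement that each $1$-type $\eta$ is realized exactly $\nu(\eta)$ times if $\nu(\eta)<n$, and at least $n$ times otherwise. This can be expressed in $\FO^2$ with fresh unary symbols. Indeed, a set has at least $m$ elements iff it has $m$ disjoint non-empty subsets, and it has at most $m$ elements iff it is covered by $m$ sets with at most one element each. We treat each $\nu$ separately and take the disjunction of the results at the end.

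Given $\nu$, distinct values of some variables of a conjunct can be extended to distinct values of all its variables, with prescribed $1$-types, iff no $1$-type $\eta$ is needed more than $\nu(\eta)$ times in total. This condition depends only on $1$-types. So the quantified variables outside the set $V$ of a conjunct can be removed by a case distinction over $1$-types. Apart from $\FO^2$-sentences, the conjuncts now have the following forms, with $V\neq\emptyset$:
\begin{align}
&\forall V\bigl(\diff(V)\rightarrow\theta\bigr),\label{forma}\\
&\forall x\bigl(P(x)\rightarrow\exists(V\setminus\{x\})(\diff(V)\wedge\theta)\bigr),\qquad x\in V,\label{formb}\\
&\forall x\bigl(P(x)\rightarrow\exists V(\diff(V\cup\{x\})\wedge\theta)\bigr),\qquad x\notin V.\label{formc}
\end{align}

\smallskip
\emph{Step 3: conjuncts of the form} (\ref{formc}).
By splitting according to the $1$-type of $x$, we may assume that $x$ does not occur in $\theta$. The premise $P(x)$ then becomes a quantifier-free formula $\pi(x)$. Let $V=\{v_1,\dots,v_m\}$, and take fresh unary symbols $N_1,\dots,N_m$ and $Q_0,\dots,Q_m$. Replace the conjunct by the following sentences, where $i$ and $j$ range over $\{1,\dots,m\}$:
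\begin{gather*}
\forall v_1\Bigl(Q_0(v_1)\rightarrow\exists v_2\dots\exists v_m\bigl(\diff(V)\wedge\theta\wedge\textstyle\bigwedge_i N_i(v_i)\bigr)\Bigr),\\
\forall v_1\Bigl(Q_j(v_1)\rightarrow\exists v_2\dots\exists v_m\bigl(\diff(V)\wedge\theta\wedge\textstyle\bigwedge_i\neg N_j(v_i)\bigr)\Bigr),\\
\forall x\Bigl(\pi(x)\rightarrow\bigl(\exists y\,Q_0(y)\wedge\textstyle\bigwedge_j\neg N_j(x)\bigr)\vee\textstyle\bigvee_j\bigl(\exists y\,Q_j(y)\wedge N_j(x)\bigr)\Bigr).
\end{gather*}
The first two lines have the form (\ref{formb}), and the last is in $\FO^2$. Together they provide every element satisfying $\pi$ with a witnessing tuple that avoids it, so they imply the old conjunct.

Conversely, suppose that the old conjunct holds. If no element satisfies $\pi$, let the new predicates be empty. Otherwise choose one tuple $(a_1,\dots,a_m)$ that satisfies $\diff(V)\wedge\theta$. Put $N_j:=\{a_j\}$, and let $Q_0,\dots,Q_m$ be as large as the first two lines permit. An element outside the tuple satisfies the first disjunct in the last line. If $a_j$ satisfies $\pi$, then it has a witnessing tuple that avoids it, so $Q_j$ is non-empty.

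\smallskip
\emph{Step 4: removing inequalities.}
Conjuncts (\ref{forma}) and (\ref{formb}) with $|V|\leq 2$ are in $\FO^2$. Fix $k\in\{3,\dots,n\}$, and rename variables so that all conjuncts with $|V|=k$ use the same set $V$. Symbols of arity $k$ occur only in these conjuncts. Merge those of the form (\ref{forma}), together with all their variants under permutations of $V$, into one sentence $\forall V(\diff(V)\rightarrow\theta_k)$.

Check that for each $k$-tuple of $1$-types permitted by $\nu$, some choice of truth values for the $k$-ary atoms satisfies $\theta_k$. If not, there is no model for this $\nu$, and we discard it. Otherwise take a fresh $k$-ary symbol $O$. Let $\Delta$ be the conjunction of all formulae $O(\bar u)\leftrightarrow\neg O(\bar u')$, where $\bar u$ is an ordering of $V$ and $\bar u'$ arises from it by swapping two entries. The formula $\Delta$ is symmetric in $V$ and implies $\diff(V)$. Replace $\diff(V)$ by $\Delta$ in all conjuncts with $|V|=k$.

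Given a model of the old conjuncts, order its domain linearly, and let $O$ hold of the even permutations of strictly increasing tuples. Then $\Delta$ is equivalent to $\diff(V)$, so the new conjuncts hold. Conversely, take a model of the new conjuncts. On each $k$-element set where $\Delta$ fails, redefine the $k$-ary relations on the orderings of that set so that $\theta_k$ holds. The check above guarantees that this is possible. Different sets have no orderings in common, and all witnesses for the conjuncts (\ref{formb}) satisfy $\Delta$. So the result satisfies the old conjuncts.

\smallskip
The new conjuncts are equivalent to axioms for the flat shape on $V$. Its wings are singletons, so Proposition~\ref{step} replaces them by axioms of width at most one, preserving all symbols of arity less than $k$. Doing this for every $k\geq 3$, and taking the disjunction over all $\nu$ that were not discarded, gives the required $\FO^2$-sentence. \qed

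\end{document}
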